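# The Price of Unknown Client Speeds in Interrupted Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In FAVANO, a client is interrupted after a random number of local steps, and its update is divided by a weight computed from the law of that number. We determine how much of the resulting $\epsilon^{-2}$ guarantee survives when this law is unknown and the population is too large for it to be learned client by client. We assume memoryless interruptions, and that every client completes a step with probability at least $1/b$. With at most $K$ local steps and gradient dissimilarity $G$, the best squared gradient norm that any algorithm can guarantee is exactly $G^2/\sinh^2(2K\operatorname{artanh}b^{-1/2})$, unless the starting point is already better. When $K$ is large, the rate $\epsilon^{-2}$ is attainable up to logarithms **if and only if $b\le3$**. For bounded gradients we find the optimal exponent for every $b$. It equals $\max\{2,\ 3-\frac5{2+2\beta},\ \beta\}$, where $\beta=\pi/(4\arctan b^{-1/2})$.

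## 1. Introduction

Federated learning trains one model on data held by many devices. These devices run at different speeds, so a server that does not wait for them must accept partial work. Some clients then report many local steps, and others report none. If speed is correlated with data, plain averaging optimizes the wrong objective.

Leconte, Nguyen and Moulines [1] correct this bias in their algorithm FAVANO. A client $i$ interrupted after $E^i$ steps divides its progress by $\mathbf P(E^i>0)(E^i\wedge K)$ or by $\mathbb E[E^i\wedge K]$. With the first choice, the leading term of their complexity bound is $O(bLF(\sigma^2+G^2)/\epsilon^2)$, where $b=\max_i1/\mathbf P(E^i>0)$. Both weights require the law of $E^i$ for each client. In a large population a client may be met only once, so this law cannot be estimated from its history.

We ask whether the same guarantee is possible when only $b$ is known. The clients that report nothing are never observed. However, if step durations are i.i.d. and the interruption time is exponential, then $E^i$ is geometric. The step counts of the clients that do report therefore carry information about the silent ones.

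**Contributions.** We determine the value of this information. The lower bounds in the first three items hold for all randomized algorithms.

- We compute the exact error floor for every cap $K$ on the number of local steps.
- For $b<3$ and $K$ of order $\log^2(1/\epsilon)$, we recover the complexity $O(LF(\sigma^2+G^2)/\epsilon^2)$ without knowing any speed. For $b>3$, we prove that a larger power of $1/\epsilon$ is necessary, whatever $K$ is.
- When client gradients are bounded, our upper and lower bounds match up to logarithms for every $b$. There are three regimes, separated by $b=3$ and $b\approx7.37$.
- FAVANO itself has an error floor already with two clients, if its weights are replaced by any common function of the step count.

## 2. Related Works

Normalizing an update by the amount of local work appears in [3, 4]. QuAFL [2] lets the server interrupt its clients, and FAVANO [1] adds the weights above to remove the resulting bias.

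Unknown participation rates can be handled when the same clients return many times. Existing methods store past updates or use each client's participation history [5, 6, 7]. Without such a history, the known results are error floors. Yang et al. [8] prove a floor of order $G^2$ under arbitrary participation, and Morishita [9] bounds the floor caused by misspecified weights. Wang and Ji [6] note that clients who participate once must share additional information for convergence to be possible. We show that a geometric step count suffices. To our knowledge, neither a convergent method nor a minimax rate was known in this setting.

Our statistical tools come from the estimation of unseen classes. Chebyshev approximation and moment matching are used in [10]. Duality combined with complex analysis was developed in [11, 12, 13], where it also produces phase transitions, and a two-constants argument appears in [14]. Lemmas 1 and 2 apply this method to geometric counts. They account for the exponent $\beta$, which is the cost of estimating one gradient. The threshold $b=3$ and the middle regime arise from the need to estimate many gradients in sequence.

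Our hard instance is a chain in the tradition of [15, 16], with smooth gates as in [16]. Peng, Tang and Jia [17] hide the stages of a chain in weak biases to prove finite-sum lower bounds. Our algorithm borrows telescoping from multilevel Monte Carlo [18] and nested refresh periods from [19]. It also uses the least-mean-squares potential argument [20] to replace most expensive estimates by predictions, in the spirit of [21].

## 3. Algorithm

We minimize $f=\sum_i\pi_if_i$ on $\mathbb R^d$, where $\pi$ is a probability vector on a finite set of clients. We write $\mathbb E_i$ for the average under $\pi$. Client $i$ has an unknown *speed* $p_i$.

A *poll* draws $i\sim\pi$ and a count $E$ with $\mathbf P(E\ge k\mid i)=p_i^k$. Put $X=E\wedge K$. The algorithm chooses query points adaptively, and the first $X$ queries are answered by stochastic gradients $\widetilde g^i$. It observes $X$ and the answers, but neither $i$ nor $p_i$. Polls are independent, and a round with $s$ clients counts as $s$ polls. The model has no staleness, so it isolates the cost of reweighting.

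**Weights.** A *weight* is a function $W:\{0,\dots,K\}\to\mathbb R$ with $W(0)=0$. Its mean at speed $p$ is
$$P(p)=\mathbb E_p[W(X)]=\sum_{k=1}^K\big(W(k)-W(k-1)\big)p^k. \tag{1}$$
Weights thus correspond bijectively to real polynomials of degree at most $K$ with $P(0)=0$. If the first query of a poll is $w$, then $W(X)\widetilde g^i(w)$ has mean $\mathbb E_i[P(p_i)\nabla f_i(w)]$. Unbiasedness on an interval of speeds would require $P\equiv1$, which is impossible.

**Levels.** Let $\rho_j=2^{-j}$ and $P_0=0$. For $1\le j\le J$, let $P_j$ be the polynomial of Lemma 1 below with accuracy $\rho_j$. Define
$$\Delta_j=P_j-P_{j-1},\qquad u_j(w)=\mathbb E_i[\Delta_j(p_i)\nabla f_i(w)].$$
The sum $\sum_ju_j$ approximates $\nabla f$. Deep levels are costly to estimate, but they vary slowly.

> **Algorithm 1.** Input: $T$, step size $\eta$, periods $q_1,\dots,q_J$. Set $w_0=0$.
>
> For $t=0,\dots,T-1$:
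> 1. For each $j$ such that $q_j$ divides $t$, replace $\hat u_j$ by a new estimate of $u_j(w_t)$.
> 2. Set $g_t=\sum_j\hat u_j$ and $w_{t+1}=w_t-\eta g_t$.
>
> Output a uniformly random point among $w_0,\dots,w_{T-1}$.

Each level uses one of two estimates.

A **direct estimate** averages $W_j(X)\widetilde g^i(w)$ over a batch of polls, where $W_j$ is the weight with mean $\Delta_j$.

A **learned estimate** predicts a client's weight from its gradient at an earlier point. Scale the objectives so that $\sigma^2+G^2=1$. The level keeps a list of pairs $(y_l,v_l)$, initially empty, and we write $\Lambda=\sum_l\|v_l\|$. For one sample, draw $l$ with probability $\|v_l\|/\Lambda$, poll a client at $y_l$ and then at $w$, and return
$$\mathbf 1_{X\ge2}\,\Lambda\,\big\langle v_l/\|v_l\|,\ \widetilde g^i(y_l)\big\rangle\,\widetilde g^i(w). \tag{2}$$
The sample is $0$ if $\Lambda=0$. The estimate averages $5m^2$ samples, where $m$ is a parameter.

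To build the list, split the refreshes of the level into $m$ consecutive blocks. After each block, choose one of its points $y$ uniformly at random. Append $(y,v)$, where $v$ is a fresh direct estimate at $y$ minus a fresh learned estimate at $y$.

## 4. Analysis

**Assumptions and notations.** Fix $L,F,\sigma,G>0$ and $b>1$, all known to the algorithm.

- **A1.** $f(0)-\inf f\le F$.
- **A2.** Every $\nabla f_i$ is $L$-Lipschitz.
- **A3.** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use fresh randomness independent of $E$.
- **A4.** $\mathbb E_i\|\nabla f_i(w)\|^2\le G^2+\|\nabla f(w)\|^2$ for all $w$.
- **A5.** $1/b\le p_i\le1$ for all $i$.

A1–A4 are the assumptions of [1] with $B=1$. One upper bound also uses the following strengthening of A4.

- **A6.** $\|\nabla f_i(w)\|\le G$ for all $i$ and $w$.

Let $N_K(\epsilon)$ be the least number of polls with which, in every dimension, some algorithm guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon$ on all populations satisfying A1–A5. Define $N_K^{\rm bd}(\epsilon)\le N_K(\epsilon)$ in the same way with A6 added. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(1/\epsilon)$ and constants depending on $L,F,\sigma,G,b$. Put
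$$a=\frac1b,\qquad\zeta^2=\sigma^2+G^2,\qquad\vartheta_K=2K\operatorname{artanh}\sqrt a,$$
$$\beta=\frac{\pi}{4\arctan\sqrt a},\qquad\gamma=\max\Big\{2,\ 3-\frac5{2+2\beta},\ \beta\Big\}.$$
The exponent $\beta>1$ increases with $b$, and it equals $3/2$ at $b=3$.

**The cost of a small bias.** The next two lemmas show that bias $\rho$ costs a weight of size about $\rho^{1-\beta}$. In both, $\ell=2+\log(1/\rho)$ and the constants depend only on $b$. All proofs are in Appendix A.

**Lemma 1.** *For $0<\rho\le1/2$ there is a real polynomial $P$ of degree at most $C\ell^2$ such that $P(0)=0$, $|1-P|\le\rho$ on $[a,1]$, and $\max_{|z|\le1}|P(z)|\le C\rho^{1-\beta}$.*

**Lemma 2.** *For all small $\rho$ and every $K$, there is a finitely supported law of $(p,\tau)\in[a,1-1/\ell]\times\{-1,1\}$ such that, with $X$ drawn at speed $p$,*
$$\mathbb E\tau=\rho/2,\qquad\mathbb E\big[X\,\mathbb E[\tau\mid X]^2\big]\le C\ell^3\rho^{2\beta}.$$

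The sign $\tau$ thus has an imbalance of order $\rho$ in the population, but only about $\rho^\beta$ among the clients that report.

**Convergence results.** We begin with a fixed number of local steps.

**Theorem 3 (exact floor).** *For every $K\ge1$,*
$$\inf\{\epsilon:N_K(\epsilon)<\infty\}=\min\Big\{2LF,\ \frac{G^2}{\sinh^2\vartheta_K}\Big\}.$$

Local steps are therefore necessary for consistency. For $b\ge2$ and small $\epsilon$, one needs $K=\Omega(\sqrt b\log(G^2/\epsilon))$.

The same obstruction applies to the recursion analysed in [1, Section 4], with its stale models and a fixed number $n$ of clients. There, $\mu_t$ denotes the average of the server and client models.

**Proposition 4.** *Let $n$ be even, $1\le s\le n$ and $\eta>0$. Run that recursion with $1/\alpha^i$ replaced by $W(X)/X$, where $W$ is any weight whose mean is positive somewhere on $[a,1]$. On some instance satisfying A1–A5,*
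$$\liminf_{t\to\infty}\mathbb E\|\nabla f(\mu_t)\|^2\ge\frac{G^2}{2\cosh^2\vartheta_K}.$$

We now let $K$ grow.

**Theorem 5 (upper bounds).** *Let $\epsilon$ be small and $K\ge C\log^2(1/\epsilon)$. Algorithm 1 gives the following bounds.*

1. *If $b<3$, then $N_K(\epsilon)\le C_b\,LF\zeta^2/\epsilon^2$, where $C_b$ depends only on $b$.*
2. *If $b\ge3$, then $N_K(\epsilon)=\widetilde O(\epsilon^{-\beta-1/2})$.*
3. *For every $b$, $N_K^{\rm bd}(\epsilon)=\widetilde O(\epsilon^{-\gamma})$.*

**Theorem 6 (lower bounds).** *Uniformly in $K$, $N_K^{\rm bd}(\epsilon)=\Omega(\epsilon^{-2})$ and $N_K^{\rm bd}(\epsilon)=\widetilde\Omega(\epsilon^{-\gamma})$.*

Since $\gamma>2$ exactly when $\beta>3/2$, we obtain the main conclusion.

**Corollary 7.** *Let $K\ge C\log^2(1/\epsilon)$. Then $N_K(\epsilon)=\widetilde O(\epsilon^{-2})$ if and only if $b\le3$. For every $b>1$, $N_K^{\rm bd}(\epsilon)=\widetilde\Theta(\epsilon^{-\gamma})$.*

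| Speeds | Optimal exponent under A6 | Dominant cost |
|---|---|---|
| Known, with the weights of [1] | $2$ | Gradient noise |
| Unknown, $b\le3$ | $2$ | Gradient noise |
| Unknown, $3\le b\le b_*$ | $3-5/(2+2\beta)$ | Tracking the bias along the path |
| Unknown, $b\ge b_*$ | $\beta$ | Estimating a single gradient |

Here $b_*\approx7.37$ is the solution of $\beta=1+\sqrt{3/2}$.

**Remark 8 (named clients).** The lower bounds in Theorems 3 and 6 persist for large populations of equally weighted clients that have names and keep state. Replace the finitely many client types by $n$ randomly numbered copies, in proportions tending to $\pi$. For a fixed number of polls and $n\to\infty$, no client is met twice with probability tending to one. The names are then uninformative, and the law of the polled types converges in total variation. In our instances $\nabla f$ converges uniformly and the constants in A1 and A4 converge, so an arbitrarily small slack absorbs the change.

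**Remark 9 (scope).** The server sees step counts and gradients only. A client that can time its steps and knows its own interruption rate has more information, and so does a client that is polled many times. Theorems 3 and 6 do not cover these situations.

## 5. Numerical Values

The table evaluates the formulas above. No experiment is involved. The value $K=20$ is the cap used in [1], and floors are given in units of $G^2$.

| $b$ | Floor, $K=1$ | Floor, $K=20$ | Exponent $\gamma$ |
|---|---|---|---|
| 3 | 0.33 | $5.3\cdot10^{-23}$ | 2 |
| 4 | 0.56 | $3.3\cdot10^{-19}$ | 2.07 |
| 16 | 3.5 | $5.3\cdot10^{-9}$ | 3.21 |
| 100 | 24.5 | $1.3\cdot10^{-3}$ | 7.88 |

For moderate $b$, twenty local steps make the floor negligible, and the number of polls becomes the main obstacle. For large $b$, $\gamma\sim\pi\sqrt b/4$.

## 6. Conclusion

In a large population with memoryless interruptions, the knowledge of client speeds used by FAVANO can be dropped without changing the exponent exactly when every client is guaranteed to complete a step with probability at least $1/3$. Below that probability, every algorithm pays a polynomial price. For $b>3$ without bounded gradients, the optimal exponent lies between $\gamma$ and $\beta+1/2$, and we have not determined it.

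## References

[1] L. Leconte, V. M. Nguyen, E. Moulines. FAVANO: Federated averaging with asynchronous nodes. arXiv:2305.16099.

[2] H. Zakerinia, S. Talaei, G. Nadiradze, D. Alistarh. QuAFL: Federated averaging can be both asynchronous and communication-efficient. arXiv:2206.10032.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

[4] Y. Ruan, X. Zhang, S.-C. Liang, C. Joe-Wong. Towards flexible device participation in federated learning. arXiv:2006.06954.

[5] X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. arXiv:2106.04159.

[6] S. Wang, M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.

[7] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763.

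[8] H. Yang, X. Zhang, P. Khanduri, J. Liu. Anarchic federated learning. ICML, 2022.

[9] G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604.

[10] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics, 2019.

[11] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[12] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[13] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[16] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

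[17] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[18] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[19] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[20] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Transactions on Neural Networks, 1996.

[21] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[22] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## Appendix A. Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Preliminaries

Write $\|P\|_r^2=\frac1{2\pi}\int_0^{2\pi}|P(re^{it})|^2dt$.

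**Lemma 10.** *Let $W$ be a weight with mean $P$. For $p\in[0,1]$ and $r\in(0,1)$,*
$$\mathbb E_p[W(X)^2]\le\max_{|z|\le1}|P(z)|^2,\qquad\mathbb E_{r^2}[W(X)^2]\ge\tfrac{1-r}2\|P\|_r^2.$$

*Proof.* Extend $W$ by $W(k)=W(K)$ for $k>K$. By (1), $\sum_kW(k)z^k=P(z)/(1-z)$. Parseval's identity gives
$$\mathbb E_{r^2}[W(X)^2]=(1-r^2)\sum_kW(k)^2r^{2k}=\frac1{2\pi}\int_0^{2\pi}|P(re^{it})|^2\frac{1-r^2}{|1-re^{it}|^2}\,dt.$$
The last factor is the Poisson kernel. It has mean one and is at least $(1-r)/2$. For $p=1$ we have $W(X)=P(1)$, and the case $p=0$ is trivial. ∎

For $0<x<1$, the map $M_x(z)=(x-z)/(1-xz)$ is an automorphism of the unit disc. It sends $0$ to $x$ and $[x,1)$ onto $(-1,0]$.

The function $\arctan$ is odd and analytic on the disc. Its real part lies in $(-\pi/4,\pi/4)$, vanishes on the imaginary diameter, and tends to $\pi/4$ on the open right half of the circle.

### A.2 Useful lemmas

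**Proof of Lemma 1.** Put $r=1-1/\ell$. Define $\kappa>0$ by $\cosh(\kappa\arctan\sqrt{ra})=2/\rho$, and set
$$H(z)=\tfrac\rho2\cosh\big(\kappa\arctan\sqrt{M_{ra}(z)}\big).$$
This expression is even in the square root. Hence $H$ is analytic on the disc, with real Taylor coefficients and $H(0)=1$.

On $[ra,1)$ the argument of $\cosh$ is imaginary, so $|H|\le\rho/2$. On the whole disc,
$$|H|\le\tfrac\rho2e^{\kappa\pi/4}\le\tfrac\rho2(4/\rho)^{\beta'},\qquad\beta'=\frac\pi{4\arctan\sqrt{ra}}\le\beta+\frac C\ell.$$
Thus $|H|\le C\rho^{1-\beta}$.

Let $R$ be the Taylor polynomial of degree $k$ of $z\mapsto H(rz)$. By Cauchy's estimates, its error on $|z|\le1$ is at most $C\rho^{1-\beta}\ell e^{-k/\ell}$. This is at most $\rho/2$ for some $k\le C\ell^2$. Take $P=1-R$. ∎

**Proof of Lemma 2.** Put $r=1-1/\ell$, with $\rho$ small enough that $r^2>a$.

*Step 1: a small bias forces a large variance.* Suppose that a weight $W$ has $|1-P|\le\rho$ on $[a,r]$. On the slit disc $\{|z|<r\}\setminus[a,r)$, the function
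$$\tfrac4\pi\operatorname{Re}\arctan\sqrt{M_{a/r}(z/r)}$$
is bounded and harmonic. Its boundary values are $0$ on the slit and $1$ on the rest of the boundary. The harmonic measure of the circle, seen from $0$, is therefore $h=\frac4\pi\arctan\sqrt{a/r}$.

We use two standard facts [22, Section 4.3]. A subharmonic function bounded above is at most the harmonic average of its boundary values. Also, removing the slit can only decrease harmonic measure on the circle, so there it is dominated by normalized arc length. Applying these facts to $\log|1-P|$, followed by Jensen's inequality, gives
$$0\le(1-h)\log\rho+\frac h2\log\frac{\|1-P\|_r^2}h.$$
Now $\|1-P\|_r^2=1+\|P\|_r^2$ and $\beta-C/\ell\le1/h\le\beta$. Since $\beta>1$, we get $\|P\|_r^2\ge c\rho^{2-2\beta}$ for small $\rho$. By Lemma 10, after decreasing $c$,
$$\mathbb E_{r^2}[W(X)^2]>V:=c\rho^{2-2\beta}/\ell.$$

*Step 2: duality.* Let $q_p(k)=\mathbf P_p(X=k)$. For a signed measure $\nu$ on $[a,r]$, let $\bar\nu$ be its total mass and put $\nu_k=\int q_p(k)\,d\nu(p)$. By Step 1,
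$$\min_{W:\ \mathbb E_{r^2}[W^2]\le V}\ \ \max_{|\nu|([a,r])\le1}\Big(\bar\nu-\sum_{k\ge1}W(k)\nu_k\Big)\ge\rho.$$
The vector $(\nu_k)_{k=0}^K$ ranges over the compact convex hull of the vectors $\pm q_p$. The minimax theorem therefore gives a finitely supported $\nu$ with
$$\bar\nu-\sqrt V\,\chi\ge\rho,\qquad\chi^2=\sum_{k\ge1}\frac{\nu_k^2}{q_{r^2}(k)}.$$
Multiply $\nu$ by $\rho/\bar\nu\le1$. Then $\bar\nu=\rho$ and $\chi^2\le\rho^2/V$.

*Step 3: the law.* For each atom $p$ of $\nu$, choose $(p,\operatorname{sign}\nu(\{p\}))$ with probability $|\nu(\{p\})|/2$. With the remaining probability, which is at least $1/2$, choose $p=r^2$ and a fair sign. Then $\mathbb E\tau=\rho/2$, and
$$\mathbb E\big[\mathbf 1_{X\ge1}\mathbb E[\tau\mid X]^2\big]=\sum_{k\ge1}\frac{(\nu_k/2)^2}{\mathbf P(X=k)}\le\frac{\chi^2}2\le C\ell\rho^{2\beta}.$$
All speeds are at most $r$, so $\mathbb E[X\mathbf 1_{X>t}]\le(t+\ell)e^{-t/\ell}$ for integers $t\ge0$. Splitting at $t=\lceil2\beta\ell^2\rceil$ proves the lemma. ∎

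### A.3 The error floor

Let $\varrho=1/\cosh\vartheta_K$ and $\epsilon_K=G^2/\sinh^2\vartheta_K=G^2\varrho^2/(1-\varrho^2)$. Let
$$R(p)=T_K\Big(\frac{1+a-2p}{1-a}\Big),$$
where $T_K$ is the Chebyshev polynomial. Then $|R|\le1$ on $[a,1]$ and $R(0)=1/\varrho$. There are nodes $a=x_0<\dots<x_K=1$ with $R(x_j)=(-1)^j$.

Lagrange interpolation gives numbers $\lambda_j$ of sign $(-1)^j$ such that
$$Q(0)=\sum_j\lambda_jQ(x_j)\quad\text{whenever }\deg Q\le K. \tag{3}$$
Taking $Q=1$ and $Q=R$ shows that $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|=1/\varrho$.

**Proof of Theorem 3.** *Lower bound.* Give client $j$ mass $\varrho|\lambda_j|$, speed $x_j$ and sign $\tau_j=(-1)^j$. Then $\mathbb E\tau=\varrho$. For $k\ge1$, the function $q_p(k)$ is a polynomial in $p$ of degree at most $K$ that vanishes at $0$. By (3), $\tau$ is a fair sign conditionally on $X=k$.

Consider the two one-dimensional instances
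$$f_j^\pm(w)=\tfrac L2w^2\pm g\tau_jw,\qquad\varrho^2g^2=\min\{2LF,\epsilon_K\},$$
with exact gradients. Their initial gap is $\varrho^2g^2/(2L)\le F$, and their gradient variance across clients is $g^2(1-\varrho^2)\le G^2$. Both therefore satisfy A1–A5.

A poll reveals at most $(X,\pm\tau\mathbf 1_{X\ge1})$, which has the same law in both instances. The output $\hat w$ thus has the same law too. The two squared gradients $(L\hat w\pm\varrho g)^2$ average to at least $\varrho^2g^2$.

*Upper bound.* The starting point satisfies $\|\nabla f(0)\|^2\le2LF$. To approach $\epsilon_K$, run SGD with the weight whose mean is $P=1-\varrho R$. Put $\bar P=\mathbb E_iP(p_i)\ge1-\varrho$. Then
$$\operatorname{Var}_iP(p_i)\le\varrho^2-(1-\bar P)^2\le\bar P^2\frac{\varrho^2}{1-\varrho^2}.$$
The second inequality is equivalent to $(\bar P-1+\varrho^2)^2\ge0$.

By A4 and Cauchy–Schwarz, the mean direction is $\bar P(\nabla f+e)$ with $\|e\|^2\le\epsilon_K$. Its inner product with $\nabla f$ is at least $\frac{\bar P}2(\|\nabla f\|^2-\epsilon_K)$. Hence, with $C$ depending on $b$ and $K$,
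$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-\tfrac{\eta\bar P}2\big(\mathbb E\|\nabla f(w_t)\|^2-\epsilon_K\big)+CL\eta^2\big(\zeta^2+\mathbb E\|\nabla f(w_t)\|^2\big).$$
Sum over $N$ steps with $\eta=N^{-1/2}$. A uniformly random iterate has error at most $\epsilon_K+O(N^{-1/2})$, uniformly over the class. ∎

**Proof of Proposition 4.** Let $P$ be the mean of $W$. Choose speeds $p_\pm$ at which $P$ takes the values $P_+=\max_{[a,1]}P>0$ and $P_-=\max\{0,\min_{[a,1]}P\}$. We claim that
$$\frac{P_+-P_-}{P_++P_-}\ge\varrho.$$
This is clear if $P_-=0$. Otherwise, apply (3) to $Q=1-2P/(P_++P_-)$.

Give half the clients speed $p_+$ and objective $\frac\lambda2w^2+Gw$. Give the others speed $p_-$ and objective $\frac\lambda2w^2-Gw$. Gradients are exact, and $\lambda\le L$ will be small. Then $f=\frac\lambda2w^2$.

In one round, each selected client adds its reweighted progress to its model. The server and the selected clients then all take the average of their $s+1$ models. Let $m_t\in\mathbb R^{n+1}$ be $\lambda$ times the expected vector of models. Selections and counts are independent of the state, so
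$$m_{t+1}=\Pi m_t-\eta\lambda(C_\lambda m_t+v_\lambda).$$
Here $\Pi$ is the mean averaging matrix. It is symmetric, has the simple eigenvalue $1$ with eigenvector $\mathbf 1$, and has its other eigenvalues in $[0,1)$. The coefficients $C_\lambda,v_\lambda$ are polynomial in $\lambda$. Since averaging preserves sums,
$$\mathbf 1^\top C_0\mathbf 1=\tfrac s2(P_++P_-),\qquad\mathbf 1^\top v_0=\tfrac s2G(P_+-P_-).$$
The leading eigenvalue of $\Pi-\eta\lambda C_\lambda$ is $1-\eta\lambda\,\mathbf 1^\top C_0\mathbf 1/(n+1)+O(\lambda^2)$. For small $\lambda$, $m_t$ therefore converges to a fixed point $x\mathbf 1+m_\perp$, with $m_\perp\perp\mathbf 1$.

Projecting the fixed-point equation orthogonally to $\mathbf 1$ gives $\|m_\perp\|=O(\lambda(1+|x|))$. Projecting it onto $\mathbf 1$ then gives
$$x\to-G\,\frac{P_+-P_-}{P_++P_-}\quad\text{as }\lambda\to0.$$
Since $\mathbb E\nabla f(\mu_t)\to x$, Jensen's inequality finishes the proof for small $\lambda$. ∎

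### A.4 Upper bounds: proof of Theorem 5

Put $\delta=\sqrt\epsilon/(8\zeta)\le1/16$, $\eta=1/(20L)$ and $T=\lceil160LF/\epsilon\rceil$. Choose $J$ with $\delta/2<\rho_J\le\delta$. By Lemma 1, every $P_j$ has degree at most $K$.

Given $\omega_j>0$ with $\sum_j\omega_j\le1$, set $q_j=\lceil\omega_j/\rho_j\rceil$. For small $\epsilon$ we have $q_j\le T$, and the number $T_j=\lceil T/q_j\rceil$ of refreshes satisfies
$$T\rho_j/2\le T_j\le2T\rho_j/\omega_j.$$
Let $t_j$ be the last refresh time of level $j$ up to time $t$. For a random sequence, define the norm $[z_t]=(\frac1T\sum_{t<T}\mathbb E\|z_t\|^2)^{1/2}$.

**Lemma 11.** *Suppose that every level satisfies*
$$[\hat u_j-u_j(w_{t_j})]\le\omega_j\delta\big(\zeta+[\nabla f(w_{t_j})]\big). \tag{4}$$
*Then $[\nabla f(w_t)]^2\le\epsilon$.*

*Proof.* Put $A=[\nabla f(w_t)]$ and $\mathcal E=[g_t-\nabla f(w_t)]$. Both are finite, by induction on $t$. Cauchy–Schwarz gives
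$$[w_t-w_{t_j}]\le(q_j-1)\eta[g_t]\le\eta(\omega_j/\rho_j)(A+\mathcal E).$$
The error $\mathcal E$ has three sources.

- Truncation at level $J$ contributes at most $\delta(\zeta+A)$, by A4.
- Since $|\Delta_j|\le3\rho_j$ on $[a,1]$, the field $u_j$ is $3\rho_jL$-Lipschitz. Using old points thus contributes at most $3L\eta(A+\mathcal E)$.
- By (4), smoothness and $\delta/\rho_j\le2$, estimation contributes at most $\delta(\zeta+A)+2L\eta(A+\mathcal E)$.

Adding these gives $\mathcal E\le2\delta\zeta+A/8+(A+\mathcal E)/4$, that is, $\mathcal E\le\frac83\delta\zeta+A/2$. Smoothness also gives
$$f(w_{t+1})\le f(w_t)-\tfrac\eta2\|\nabla f(w_t)\|^2+\tfrac\eta2\|g_t-\nabla f(w_t)\|^2.$$
Hence $A^2\le40LF/T+\mathcal E^2$, and so $A^2\le80LF/T+29\delta^2\zeta^2\le\epsilon$. ∎

**Direct estimates.** By Lemmas 1 and 10, one direct sample at level $j$ has second moment at most $C\rho_j^{2-2\beta}(\zeta^2+\|\nabla f(w)\|^2)$. A batch of $\lceil C\rho_j^{2-2\beta}/(\omega_j\delta)^2\rceil$ polls therefore ensures (4). The total cost of the level is at most
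$$CT\delta^{-2}\rho_j^{3-2\beta}\omega_j^{-3}. \tag{5}$$

If $\beta<3/2$, take $\omega_j=c\rho_j^{(3-2\beta)/4}$. The sum of (5) over $j$ is a convergent geometric series, which proves part 1.

If $\beta\ge3/2$, take $\omega_j=1/J$. The sum is $\widetilde O(\delta^{-1-2\beta})$, which proves part 2.

**Learned estimates.** For part 3 we may assume $b>3$ and A6. Normalize $\zeta=1$ and take $\omega_j=1/J$. Use learned estimates at the levels with
$$\rho_j<\rho_*:=\delta^{1/(1+\beta)},$$
and direct estimates at the others.

Fix a learned level, and write $\rho=\rho_j$. Put $\nu=\delta/(4J)$ and $m=\lceil9b^2\rho^2/\nu^2\rceil$. For small $\epsilon$ we have $m\le T_j$. Use blocks of length $\lceil T_j/m\rceil$, padding the sequence by repeating its last point. Give each direct estimate used in an update a batch of $\lceil C\rho^{2-2\beta}/\nu^2\rceil$ polls, so that its variance is at most $\nu^2$.

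*Step 1: a linear prediction problem.* Equip real functions of the client with the inner product $\langle r,r'\rangle=\mathbb E_i[p_i^2r(i)r'(i)]$. Define
$$A_wr=\mathbb E_i[p_i^2r(i)\nabla f_i(w)],\qquad(A_w^*v)(i)=\langle v,\nabla f_i(w)\rangle.$$
Then $\|A_w\|\le1$. Moreover $u_j(w)=A_wr^*$, where $r^*(i)=\Delta_j(p_i)/p_i^2$ satisfies $\|r^*\|^2\le9b^2\rho^2\le m\nu^2$.

During block $l$, put
$$r_l=\sum_{l'<l}A^*_{y_{l'}}v_{l'},\qquad\Lambda_l=\sum_{l'<l}\|v_{l'}\|.$$
Given the past, the sample (2) has mean $A_wr_l$. By A3 and A6, its second moment is at most $\Lambda_l^2$.

*Step 2: the potential.* Write $v_l=e_l+n_l$, where $e_l=A_{y_l}(r^*-r_l)$ and $n_l$ is conditionally centred. Then
$$\|r_{l+1}-r^*\|^2\le\|r_l-r^*\|^2-2\langle e_l,v_l\rangle+\|v_l\|^2=\|r_l-r^*\|^2-\|e_l\|^2+\|n_l\|^2. \tag{6}$$
We show by induction that $\mathbb E\Lambda_l^2\le5m^2\nu^2$. This holds for $l=1$. Suppose it holds for all $l\le k$, where $k\le m$. Then the learned estimates in these blocks have expected conditional variance at most $\nu^2$, so $\mathbb E\|n_l\|^2\le2\nu^2$. Summing (6) gives
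$$\sum_{l\le k}\mathbb E\|e_l\|^2\le3m\nu^2,\qquad\sum_{l\le k}\mathbb E\|v_l\|^2\le5m\nu^2.$$
Cauchy–Schwarz yields $\mathbb E\Lambda_{k+1}^2\le5m^2\nu^2$, which closes the induction.

*Step 3: accuracy.* The point $y_l$ is uniform in its block. Thus $\mathbb E\|e_l\|^2$ is the block average of $\mathbb E\|A_w(r^*-r_l)\|^2$. The mean squared error over the padded sequence is therefore at most $3\nu^2+\nu^2$.

The padded sequence has at most $2T_j$ terms, and each estimate is used for at most $q_j$ steps. Since $q_jT_j\le2T$, the left side of (4) is at most $4\nu=\omega_j\delta$.

*Step 4: cost.* The level uses at most
$$m\lceil C\rho^{2-2\beta}/\nu^2\rceil+5m^2(T_j+m)=\widetilde O\big(\rho^{4-2\beta}\delta^{-4}+\rho^5\delta^{-6}\big)$$
polls. Both terms are monotone in $\rho\in(\delta/2,\rho_*)$, and $\rho_*^{3-2\beta}\delta^{-4}=\rho_*^5\delta^{-6}$. Each learned level thus costs $\widetilde O(\delta^{-2\beta}+\rho_*^5\delta^{-6})$.

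By (5), each direct level costs $\widetilde O(\rho_*^5\delta^{-6})$. Since $\rho_*^5\delta^{-6}\asymp\epsilon^{-3+5/(2+2\beta)}$, part 3 follows. ∎

### A.5 Lower bounds: proof of Theorem 6

#### The exponent $\beta$

Take the population of Lemma 2 with $\rho=8\sqrt\epsilon/G$. In dimension one, let $H'(w)$ be $Lw$ clipped to $[-G/2,G/2]$. Set
$$f^\pm_\tau(w)=H(w)\pm G\tau w/2,$$
with exact gradients. Both instances satisfy A1–A6 for small $\epsilon$, and $(f^\pm)'=H'\pm2\sqrt\epsilon$.

A poll reveals at most $(X,\pm\tau\mathbf 1_{X\ge1})$. The two laws $Q_\pm$ of this pair satisfy
$$\sum(\sqrt{Q_+}-\sqrt{Q_-})^2\le\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}=2\,\mathbb E\big[\mathbf 1_{X\ge1}\mathbb E[\tau\mid X]^2\big]\le C\ell^3\rho^{2\beta}.$$
For $N\le c\rho^{-2\beta}/\ell^3$ polls, the two transcripts are therefore within total variation $1/2$. At every point the two squared gradients average to at least $4\epsilon$. One instance thus has risk at least $2\epsilon$, which gives $N_K^{\rm bd}=\widetilde\Omega(\epsilon^{-\beta})$.

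#### A chain of hidden signs

The other two exponents come from a chain whose links must be found in order. Each link is a small well at an unknown location. The only slope pointing towards it is multiplied by the client's sign $\tau$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\psi'>0$ on $(0,1)$. Put $\varphi(t)=\int_0^t(1-\psi(v-2))\,dv$. For $y\in\mathbb R^k$, define
$$u(y)=\int_0^{\|y\|}\varphi(t)\,dt,\qquad\chi(y)=\nabla u(y).$$
The map $\chi$ is $1$-Lipschitz and has norm at most $3$. It equals $y$ for $\|y\|\le2$, and has norm at least $2$ elsewhere. For unit $\theta$, the Hessian of $\langle\theta,\chi(\cdot)\rangle$ is bounded independently of $k$.

Let $\theta_1,\dots,\theta_D\in\{\pm k^{-1/2}\}^k$. For $x=(x_1,\dots,x_D)\in(\mathbb R^k)^D$, set
$$d_j=\|x_j-\theta_j\|,\qquad\xi_j=\psi(8d_j-2),\qquad S_j=\sum_{l\le j}\xi_l,\qquad\Gamma_j=\xi_j\big(1-\psi(S_{j-1})\big).$$
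With a large absolute constant $C_0$, define
$$U=\sum_j\big(u(x_j)+C_0\psi(2d_j)\big),\qquad h_j=\Gamma_j\langle\theta_j,\chi(x_j)\rangle,\qquad h=\sum_jh_j.$$
Write $h_{<j}=\sum_{l<j}h_l$. Let $B_j(x)$ be the linear map $v\mapsto\nabla_x\big(\Gamma_j\langle v,\chi(x_j)\rangle\big)$.

**Lemma 12.** *The following hold with absolute constants.*

1. *The norms of $\nabla h$, $\nabla h_{<j}$, $B_j$, $\nabla^2h$ and $\nabla^2U$ are at most $C$.*
2. *$\|\nabla U\|\le C\sqrt D$ and $(U-h)(0)-\inf(U-h)\le CD$.*
3. *If $d_D\ge1/2$, then $\|\nabla(U-h)\|\ge3/8$.*

*Proof.* At a given point, only the indices in $I=\{j:S_{j-1}<1\}$ contribute to $h$ and its first two derivatives. They satisfy $\sum_{j\in I}\xi_j\le2$.

Each $\xi_j$ is nonnegative with bounded Hessian, so $\|\nabla\xi_j\|^2\le C\xi_j$. Put $\phi_j=\xi_j\langle\theta_j,\chi(x_j)\rangle$. Then
$$|\phi_j|\le3\xi_j,\qquad\|\nabla\phi_j\|^2\le C\xi_j,\qquad\|\nabla^2\phi_j\|\le C.$$
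Different indices act on orthogonal blocks. Hence $\nabla S_{j-1}$ and $\nabla^2S_{j-1}$ are bounded for $j\in I$.

Now differentiate $h=\sum_j(1-\psi(S_{j-1}))\phi_j$. Terms in which only $\phi_j$ is differentiated are bounded by orthogonality of the blocks. Terms in which only the first factor is differentiated are bounded by $C\sum_I\xi_j$. The mixed Hessian terms, evaluated on a vector $v$, are at most
$$C\|v\|\sum_{j\in I}\sqrt{\xi_j}\,\|v_j\|\le C\|v\|^2.$$
The same estimates apply to $h_{<j}$ and $B_j$, and none of them involves $C_0$.

The bounds on $U$ follow because it is a sum over blocks. Also $U\ge0$, $|h|\le6$ and $(U-h)(0)=C_0D$. This proves parts 1 and 2.

For part 3, let $j$ be the first index with $d_j>1/4$, so that $S_{j-1}=0$. Put $e=(x_j-\theta_j)/d_j$.

If $d_j\le3/8$, the derivative of $U-h$ along $e$ in block $j$ is at least $2C_0\min_{[1/2,3/4]}\psi'-3-\|\nabla h\|$. This exceeds $1$ for large $C_0$.

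If $d_j>3/8$, all later gates vanish near $x$. The gradient in block $j$ is then
$$\chi(x_j)-\nabla\chi(x_j)\theta_j+2C_0\psi'(2d_j)e.$$
For $\|x_j\|\le2$ this equals $(d_j+2C_0\psi'(2d_j))e$, whose norm exceeds $3/8$. For $\|x_j\|>2$ the last term vanishes, and the norm is at least $2-1$. ∎

**The instance.** Take a population of pairs $(p,\tau)$ with $\tau=\pm1$ and $\bar\tau=\mathbb E\tau>0$. Set
$$\lambda=6\sqrt\epsilon/\bar\tau,\qquad D=\lfloor c\bar\tau/\epsilon\rfloor,\qquad k=\lceil32\log(1/\epsilon)\rceil.$$
In both applications below, $\lambda\to0$ and $D\to\infty$ as $\epsilon\to0$. With $x=Lw/(C_1\lambda)$, define
$$f_\tau(w)=\frac{C_1\lambda^2}L\big(\bar\tau U(x)-\tau h(x)\big).$$
By Lemma 12, A2 holds for a large absolute constant $C_1$. The initial gap is at most $C\lambda^2\bar\tau D/L$, and $\|\nabla f_\tau\|\le C\lambda\bar\tau\sqrt D+C\lambda$. Thus A1 and A6 hold for small $c\le1$ and small $\epsilon$. Moreover,
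$$d_D\ge\tfrac12\quad\Longrightarrow\quad\|\nabla f(w)\|\ge\tfrac38\lambda\bar\tau>2\sqrt\epsilon. \tag{7}$$

**The oracle.** Let $j^*$ be the first index with $d_{j^*}\ge1/2$. If there is none, return the exact gradient. Otherwise, with $\varsigma=c\sigma$, draw
$$Y=(Y_0,Y')\sim\mathcal N(\tau\mu,I_{1+k}),\qquad\mu=\frac\lambda\varsigma\big(1,\sqrt k\,\theta_{j^*}\big),$$
and return
$$\lambda\bar\tau\nabla U(x)-\varsigma Y_0\nabla h_{<j^*}(x)-\varsigma k^{-1/2}B_{j^*}(x)Y'. \tag{8}$$
Since $\nabla h_j(x)=0$ for $j>j^*$, this answer is unbiased. Its variance is at most $C\varsigma^2\le\sigma^2$. The number $\alpha=\|\mu\|^2=(k+1)\lambda^2/\varsigma^2$ does not depend on the query.

**Lemma 13.** *Define*
$$\iota=\alpha\,\mathbb E\big[X\,\mathbb E[\tau\mid X]^2\big]+\alpha^2\,\mathbb E[X^2e^{\alpha X}].$$
*Let $\epsilon$ be small and $\mathbb EX\le1/\epsilon$. Let $m\le\epsilon^{-3}$ be a positive integer with $m\iota\le k/8$. Then every algorithm using $Dm$ polls has $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon$ for some $\theta_1,\dots,\theta_D$.*

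*Proof.* Draw the $\theta_j$ independently and uniformly. Split the polls into $D$ epochs of $m$ polls each. Count the output as a last, unanswered query of epoch $D$. A *hit* is a query in some epoch $j$ with $d_l<1/2$ for some $l\ge j$.

*Step 1: censoring.* In epoch $j$, define a censored oracle that evaluates (8) as if $d_l\ge1/2$ for all $l\ge j$. That is, it replaces $\xi_l$ and $\psi(2d_l)$ by the constant $1$ for these $l$, and caps $j^*$ at $j$. Its answer is a function of $x$, $Y$ and $\theta_1,\dots,\theta_{j-1}$.

With shared randomness, the true and censored runs agree until the first hit. It therefore suffices to bound the probability of a hit in the censored run.

*Step 2: guessing.* If $\|y-\theta_l\|<1/2$, then $\langle y/\|y\|,\theta_l\rangle>\sqrt3/2$. For fixed $y$, Hoeffding's inequality bounds the probability of this event by $e^{-3k/8}$.

The expected number of queries in an epoch is at most $Q=1+m\mathbb EX\le2\epsilon^{-4}$. For $l>j$, the censored run through epoch $j$ is independent of $\theta_l$. It hits block $l$ in that epoch with probability at most $Qe^{-3k/8}$.

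*Step 3: learning the current link.* Let $\mathbf P_0$ be the law of the censored run when all the vectors $Y$ in epoch $j$ are replaced by independent standard Gaussians. Under $\mathbf P_0$, the queries through epoch $j$ are independent of $\theta_j$. They hit block $j$ in that epoch with probability at most $Qe^{-3k/8}$.

Condition on $\theta$ and the past. The likelihood ratio of one poll with respect to $\mathbf P_0$ is
$$\sum_{t=\pm1}\mathbf P(\tau=t\mid X)\,e^{tZ-\alpha X/2},\qquad Z=\sum_{q\le X}\langle\mu_q,Y_q\rangle.$$
Each $\mu_q$ is determined before $Y_q$ is drawn and has squared norm $\alpha$. Under $\mathbf P_0$ and given $X$, we therefore have $Z\sim\mathcal N(0,\alpha X)$.

The second moment of the ratio is thus $\mathbb E\,e^{\alpha X\tau\tau'}$, where $\tau$ and $\tau'$ are independent copies given $X$. Since $e^t\le1+t+t^2e^{|t|}$, this is at most $1+\iota$.

Over the whole epoch, the second moment is at most $(1+\iota)^m\le e^{k/8}$. By Cauchy–Schwarz, the censored run hits block $j$ in epoch $j$ with probability at most $\sqrt Q\,e^{-k/8}$.

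*Step 4: conclusion.* Since $D\le1/\epsilon$, the probability of any hit is at most
$$D^2Qe^{-3k/8}+D\sqrt Q\,e^{-k/8}\le2\epsilon^6+\sqrt2\,\epsilon\le\tfrac12.$$
Without a hit, (7) applies to the output. The risk averaged over $\theta$ is therefore at least $2\epsilon$. ∎

#### The exponents $2$ and $3-5/(2+2\beta)$

First take $\tau\equiv1$ and $p\equiv a$. Then $\alpha=O(k\epsilon)$ and $\iota=O(k\epsilon)$. Lemma 13 applies with $m\asymp1/\epsilon$ and $D\asymp1/\epsilon$. This gives $N_K^{\rm bd}=\Omega(\epsilon^{-2})$.

Next take the population of Lemma 2 with $\rho=\epsilon^{1/(2+2\beta)}$. Then $\bar\tau=\rho/2$, $\lambda=12\rho^\beta$ and $\alpha=O(k\rho^{2\beta})$. All speeds are at most $1-1/\ell$, and $\alpha\le1/(2\ell)$ for small $\epsilon$. Hence $\mathbb EX\le\ell$ and $\mathbb E[X^2e^{\alpha X}]\le C\ell^2$. Lemma 2 gives
$$\iota\le C\alpha\ell^3\rho^{2\beta}+C\alpha^2\ell^2=\widetilde O(\rho^{4\beta}).$$
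Lemma 13 applies with $m=\widetilde\Theta(\rho^{-4\beta})$ and $D\asymp\rho/\epsilon$. Therefore
$$N_K^{\rm bd}(\epsilon)=\widetilde\Omega\big(\rho^{1-4\beta}/\epsilon\big)=\widetilde\Omega\big(\epsilon^{-3+5/(2+2\beta)}\big).$$
None of the constants in these three lower bounds depends on $K$. Together they prove Theorem 6. ∎
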